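\documentclass{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{A universal Gaussian tail bound for the studentized drift estimator of reflected stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the drift maximum likelihood estimator of a nonlinear reflected stochastic differential equation can be from the true parameter, in units of its own standard error. We prove that it is more than $z$ standard errors away with probability at most $(2+z)^{\kappa}e^{-z^{2}/2}$, where $\kappa$ is an absolute constant. This holds for every drift function, parameter, pair of barriers, initial point and fixed horizon, and it needs no ergodicity. More generally, the iterated logarithm in self-normalized martingale inequalities disappears for all one-dimensional time-homogeneous diffusions at fixed times. An example with tail at least $4z\varphi(z)$, where $\varphi$ is the normal density, shows that the exponent is sharp and that a growing polynomial factor is necessary. In this example the nominal $95\%$ interval has coverage $54\%$.
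\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Let $W$ be a standard Brownian motion on a filtered probability space, and let $X$ solve the reflected stochastic differential equation (SDE)
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\dd X_{t}=\theta f(X_{t})\dd t+\sigma\dd W_{t}+\dd L_{t}-\dd R_{t},\\
&X_{0}=x\in[l,u]\cap\mathbb{R}.
\end{aligned}
\right.
\end{equation}
Here $\sigma>0$ and $f$ are known, and $\theta$ has the unknown true value $\theta_{0}$. The regulators $L$ and $R$ keep $X$ between the barriers $-\infty\leq l<u\leq\infty$, and the regulator of an infinite barrier is zero. Given the path on $[0,T]$, the maximum likelihood estimator (MLE) over $\theta\in\mathbb{R}$ and its studentized error are
\begin{equation}\label{eqZ}
\begin{gathered}
\hat{\theta}_{T}=\frac{1}{A_{T}}\int_{0}^{T}f(X_{t})(\dd X_{t}-\dd L_{t}+\dd R_{t}),\qquad A_{T}=\int_{0}^{T}f^{2}(X_{t})\dd t,\\
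Z_{T}=\frac{\sqrt{A_{T}}}{\sigma}(\hat{\theta}_{T}-\theta_{0})=\frac{M_{T}}{\sqrt{A_{T}}},\qquad M_{T}=\int_{0}^{T}f(X_{t})\dd W_{t}.
\end{gathered}
\end{equation}
If $A_{T}=0$, we put $Z_{T}=0$ and take $\mathbb{R}$ as the confidence interval.

The MLE is studied for reflected Ornstein--Uhlenbeck processes in \cite{Bo2011}. Han and Zhang \cite{Han2022} obtain its asymptotic normality for nonlinear $f$ and two finite barriers, and they remark that an invariant density gives the same result for one barrier. Such a density need not exist. The speed density is proportional to $\exp(2\theta_{0}\sigma^{-2}\int_{l}^{y}f)$, and it is not integrable in either of their one-sided examples, $f(y)=\sin(2\pi y)$ and $f(y)=\sqrt{y}$ with $\theta_{0}>0$. This leads to a question about the whole family (\ref{model}). \emph{Is there one number $z$ such that the interval $\hat{\theta}_{T}\pm z\sigma/\sqrt{A_{T}}$ has coverage at least $95\%$ for all $f,\theta_{0},\sigma,l,u,x$ and $T$?}

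Earlier work on diffusions treats particular classes. Limit theorems without ergodicity are given for the linear model in \cite{Feigin1979}, for a null recurrent family in \cite{Hopfner2017} and for threshold diffusions in \cite{Lejay2018}. Concentration inequalities for ergodic scalar diffusions are given in \cite{Aeckerle2018}. General martingale inequalities apply to all these models, but they pay for the unknown size of $A_{T}$. Liptser and Spokoiny \cite{Liptser2000} bound $\PP(|Z_{T}|>z,\,v\leq A_{T}\leq Kv)$, for $z\geq1$, by a multiple of $(1+\log K)ze^{-z^{2}/2}$. The inequalities of de la Pe\~na, Klass and Lai \cite{Pena2004} enlarge the normalizer by a deterministic term or by a logarithmic or iterated logarithmic factor. For martingales in general, such a loss is unavoidable. If the integrand equals one until $|W_{t}|/\sqrt{t}$ becomes large, and zero afterwards, then the law of the iterated logarithm makes the ratio large with probability close to one. In discrete time, Chen et al.\ \cite{Chen2026} show that the worst second moment of the ratio after $n$ steps is of order $\log n$. We know of no earlier result that gives even the tightness of $Z_{T}$ over the family (\ref{model}).

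We answer the question positively, with the optimal Gaussian exponent. The obstacle is an inspection paradox: the level that the process has reached at time $T$ might tend to be one at which the martingale behaved unusually. We show that in one dimension this selection raises a probability $\varepsilon$ to at most $C\varepsilon\log^{3}(e/\varepsilon)$. The main outside input is R\"osler's theorem \cite{Rosler1980} that passage times are unimodal.

Section \ref{sec2} gives the assumptions and the classical facts we use. Section \ref{sec3} states the results, and Section \ref{sec4} proves them. Section \ref{sec5} evaluates the lower bound numerically, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}
We write $\varphi$ for the standard normal density and $I$ for an indicator. The letter $C$ denotes absolute constants, which may change from line to line. We use two conditions.
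\begin{enumerate}[i.]
\item\label{asp1} The function $f$ is Borel and bounded on bounded sets.
\item\label{asp2} The solution does not explode.
\end{enumerate}
Both hold if $f$ is Lipschitz. Weak solutions are allowed.

The proofs work equally well for the equation
\begin{equation}\label{general}
\dd X_{t}=b(X_{t})\dd t+\sigma(X_{t})\dd W_{t}+\dd L_{t}-\dd R_{t},\qquad X_{0}=x,
\end{equation}
where $b$ is Borel and locally bounded, and $\sigma(\cdot)$ is positive and locally Lipschitz. The following standard reduction removes the drift and the barriers.

\begin{lem}\label{lemRed}
Let $X$ solve Eq.~(\ref{general}) with finite barriers, and let $h$ be a bounded Borel function on $[l,u]$ that is not almost everywhere zero. Then $\int_{0}^{\cdot}h(X_{t})\dd W_{t}$ has the law of $\int_{0}^{\cdot}g(Y_{t})\dd Y_{t}$, where
\begin{equation}\label{eqY}
\dd Y_{t}=\varsigma(Y_{t})\dd B_{t},\qquad Y_{0}=0 .
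\end{equation}
Here $B$ is a Brownian motion, $\varsigma$ is positive, Lipschitz and periodic on $\mathbb{R}$, and $g$ is bounded, periodic and not almost everywhere zero.
\end{lem}

The process $Y$ is a recurrent time change of Brownian motion. Let $\PP_{c}$ be its law from $c$, with $\PP=\PP_{0}$. Let $H_{y}$ be its hitting times and $\ell^{y}_{t}$ its semimartingale local times. We use the following facts; see \cite{Revuz1999} where no other source is given.
\begin{enumerate}[(F1)]
\item A continuous local martingale $M$ with $M_{0}=0$ satisfies
\[
\PP(|M_{t}|\geq y\text{ and }\langle M\rangle_{t}\leq v\text{ for some }t)\leq2e^{-y^{2}/(2v)}.
\]
\item The excursions of $Y$ from a level $a$, indexed by $\ell^{a}$, form a Poisson point process. In particular, the upward and downward excursions are independent. Those that travel a distance $r$ in a given direction have rate $1/(2r)$.
\item (Ray--Knight.) Under $\PP_{c}$, the process $(\ell_{H_{d}}^{d-r})_{0\leq r\leq d-c}$ is the squared norm of a planar Brownian motion started at the origin. Let $K=\int_{c}^{d}w(y)\ell^{y}_{H_{d}}\dd y$ with $w\geq0$ bounded and $\EE_{c}K>0$. Diagonalizing this quadratic form writes $K$ as a sum of independent exponential variables. Hence its law is log-concave, $\EE_{c}e^{K/(2\EE_{c}K)}\leq2$, and $\EE_{c}e^{-tK}\leq(1+t\EE_{c}K)^{-1}$ for $t\geq0$. Therefore
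\[
\PP_{c}(K>r\EE_{c}K)\leq2e^{-r/2},\qquad\PP_{c}(K\leq r\EE_{c}K)\leq er,\qquad r>0.
\]
\item (Borell \cite{Borell1974}.) If $K$ has a log-concave law and $\PP(|K-m|\leq r)\geq0.9$, then $\PP(|K-m|>nr)\leq e^{-n}$ for all $n\geq1$.
\item (R\"osler \cite{Rosler1980}.) Under $\PP_{c}$, the law of $H_{d}$ is unimodal. It has no atoms for $d\neq c$, since $Y$ has transition densities. By Khinchine's theorem \cite[Section V.9]{Feller1971}, a unimodal variable with mode $m$ has the law of $m+\eta\omega$, where $\omega$ is uniform on $[0,1]$ and independent of $\eta$.
\end{enumerate}

\section{Main Results}\label{sec3}
\subsection{The universal bound}
Our main result depends on no feature of the model.
\begin{thm}\label{thmMain}
There is an absolute constant $\kappa$ such that, under conditions \ref{asp1}--\ref{asp2}, for all $f,\theta_{0},\sigma,l,u,x$ and $T>0$,
\[
\PP(|Z_{T}|>z)\leq(2+z)^{\kappa}e^{-z^{2}/2},\qquad z\geq0.
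\]
\end{thm}
Thus the error of the MLE is always $O_{P}(A_{T}^{-1/2})$. Moreover, $\EE e^{cZ_{T}^{2}}$ is bounded over all models for each $c<1/2$. Since $Z_{T}^{2}/2$ is the maximized log-likelihood ratio, this is a finite-sample form of the Wilks phenomenon. The least squares estimator of \cite{Han2022} equals $\hat{\theta}_{T}$, so it is covered as well.

\subsection{Sharpness and critical values}
The polynomial factor cannot be removed, even for a bounded Lipschitz $f$.
\begin{thm}\label{thmLow}
Let $l=0$, $u=\infty$, $\sigma=1$, $\theta_{0}=0$, $f(y)=e^{-y}$ and $x=T$. As $T\to\infty$, $Z_{T}$ converges in distribution to a positive variable $V$ with
\[
\PP(V>z)=4z\sum_{k=1,3,5,\dots}\varphi(kz),\qquad z>0.
\]
The same holds with the finite upper barrier $u=2T$.
\end{thm}
This law belongs to the family of theta function laws of Bessel functionals surveyed in \cite{Biane2001}. We derive it for completeness and claim no novelty for the distributional identity itself.

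Let $z_{\alpha}^{*}$ be the smallest $z$ such that $\PP(|Z_{T}|>z)\leq\alpha$ in every model of Theorem \ref{thmMain}. Let $z_{\alpha}$ be the two-sided normal critical value of level $\alpha$.
\begin{cor}\label{corCrit}
The number $z^{*}_{\alpha}$ is finite for every $\alpha\in(0,1)$. As $\alpha\to0$,
\[
(2+o(1))\frac{\log z_{\alpha}}{z_{\alpha}}\leq z_{\alpha}^{*}-z_{\alpha}\leq(\kappa+1+o(1))\frac{\log z_{\alpha}}{z_{\alpha}}.
\]
\end{cor}
At high confidence levels, validity over all models therefore costs a vanishing number of extra standard errors, and the corollary gives its exact order.

\subsection{Extension to general diffusions}
Theorem \ref{thmMain} is the case $b=\theta_{0}f$, $h=f$ of the following result.
\begin{thm}\label{thmGen}
There is an absolute constant $\kappa$ with the following property. If $X$ is a non-explosive solution of Eq.~(\ref{general}) and $h$ is a locally bounded Borel function, then for all $T>0$ and $z\geq0$,
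\[
\PP\bigg(\Big|\int_{0}^{T}h(X_{t})\dd W_{t}\Big|>z\Big(\int_{0}^{T}h^{2}(X_{t})\dd t\Big)^{1/2}\bigg)\leq(2+z)^{\kappa}e^{-z^{2}/2}.
\]
\end{thm}
\begin{rmk}
Taking $h$ to be a kernel bounds the studentized stochastic term of the Nadaraya--Watson drift estimator at any fixed point and bandwidth. The horizon cannot be replaced by an arbitrary stopping time, even for $h=1$, by the example in Section \ref{sec1}.
\end{rmk}

\section{Proofs of the Main Results}\label{sec4}
\noindent\textbf{Proof of Lemma \ref{lemRed}}. Let $\mathsf{s}$ be the scale function given by $\mathsf{s}(x)=0$ and $\mathsf{s}'(y)=\exp(-2\int_{x}^{y}b/\sigma^{2})$. Then $\mathsf{s}(X)$ solves a driftless reflected SDE on $[\mathsf{s}(l),\mathsf{s}(u)]$ with the positive Lipschitz coefficient $\varsigma_{0}=(\sigma\mathsf{s}')\circ\mathsf{s}^{-1}$. Let $\Pi$ be the periodic map with slopes $\pm1$ that folds $\mathbb{R}$ onto this interval and fixes its points. Put $\varsigma=\varsigma_{0}\circ\Pi$. By Tanaka's formula, $\Pi(Y)$ solves the same reflected SDE, driven by the Brownian motion $\int\Pi'(Y)\dd B$. Pathwise uniqueness identifies the joint law of the solution and the noise. The claim follows with $g=\Pi'\cdot(h\circ\mathsf{s}^{-1}\circ\Pi)/\varsigma$. \hfill$\square$

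\medskip
We need four more lemmas. The first counts how often a sum of unimodal variables comes close to crossing a fixed level.

\begin{lem}\label{lemNear}
Let $\xi_{1},\dots,\xi_{n}$ be independent, nonnegative, atomless and unimodal, with modes $m_{k}$. Put $S_{k}=\sum_{j<k}\xi_{j}$. For all $T$ and $r\geq1$,
\[
\sum_{k=1}^{n}\PP\big(0\leq T-S_{k}\leq m_{k}+r|\xi_{k}-m_{k}|\big)\leq17r^{2}.
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemNear}}. Write $\xi_{k}=m_{k}+\eta_{k}\omega_{k}$ as in (F5), and condition on all the $\eta_{k}$. The $\xi_{k}$ are now independent and uniform on intervals $[\beta_{k},\beta_{k}+\mu_{k}]$, where $\beta_{k}\geq0$, $\mu_{k}>0$ and $m_{k}$ is an endpoint. The $k$th event is contained in $E_{k}=\{0\leq T-S_{k}\leq w_{k}\}$, where $w_{k}=\beta_{k}+2r\mu_{k}$. By concavity, for every $v>0$,
\begin{equation}\label{eqmin}
\EE(\xi_{j}\wedge v)\geq\tfrac12\big((\beta_{j}+\mu_{j})\wedge v\big)\geq\tfrac{1}{4r}(w_{j}\wedge v).
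\end{equation}
Whether $E_{k}$ is the first of these events to occur is decided by $\xi_{1},\dots,\xi_{k-1}$. Condition on values for which it is. Then $T-S_{k+1}$ has density at most $1/\mu_{k}$, is at most $v=2r\mu_{k}$, and is independent of $(\xi_{j})_{j>k}$. By Eq.~(\ref{eqmin}), the expected number of later events is at most
\[
\sum_{j>k}\frac{w_{j}\wedge v}{\mu_{k}}\PP(S_{j}-S_{k+1}\leq v)\leq\frac{4r}{\mu_{k}}\EE\sum_{j>k}(\xi_{j}\wedge v)I_{\{S_{j}-S_{k+1}\leq v\}}.
\]
The last sum is at most $2v$, so the right side is at most $16r^{2}$. Adding one for the first event proves the lemma. \hfill$\square$

\medskip
A \emph{window} is an interval $[c,d]$ with $0\leq c<d$, and its \emph{floor} is $a=2c-d$. Let $\GG(c,d)$ be generated by the path $(Y_{t})_{H_{c}\leq t\leq H_{d}}$, with its clock restarted at $H_{c}$ and the time spent in $(-\infty,a]$ deleted. This shortened path is a diffusion reflected at $a$. It determines the normalized local time
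\begin{equation}\label{eqlam}
\lambda=\frac{\ell^{a}_{H_{d}}-\ell^{a}_{H_{c}}}{2(d-a)},\qquad\text{for which}\quad\PP(\lambda>t)=\tfrac12e^{-t},\quad t\geq0.
\end{equation}
For bounded $w$ vanishing on $(-\infty,a]$, it also determines $\int_{H_{c}}^{\cdot}w(Y)\dd Y$ and its bracket on $[H_{c},H_{d}]$, up to the deletion of intervals on which both are constant. Given $\GG(c,d)$, the deleted excursions are those of the Poisson process in (F2), run for local time $2(d-a)\lambda$.

The next lemma says that $\GG(c,d)$ has little power to predict a long crossing time.

\begin{lem}\label{lemWin}
Under $\PP_{c}$, let $\xi=H_{d}$, let $m$ be a mode of $\xi$, and put $Q_{r}(s)=\PP_{c}(m+r|\xi-m|>s)$. There is a $\GG(c,d)$-measurable integer $\nu\geq1$ such that $\PP_{c}(\nu>n)\leq3e^{-n}$ for all integers $n\geq1$, and
\[
\PP_{c}\big(\xi>s\mid\GG(c,d)\big)\leq100\,\nu\,Q_{15\nu}(s),\qquad s\geq0.
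\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemWin}}. Put $D=|\xi-m|$ and choose $q>0$ with $\PP_{c}(D>q)=0.01$. Let $\Lambda$ be the last visit to $c$ before $H_{d}$, and let $\chi=\xi-\Lambda$. By (F2), $\Lambda$ and $\chi$ are independent, and $\Lambda$ is a subordinator evaluated at an independent exponential time. Restarting the subordinator when it passes a level $v>0$ gives
\[
\PP_{c}(\Lambda\geq2v)\geq\PP_{c}(\Lambda\geq v)^{2}.
\]
By conditioning on $\chi$, we find a number $v$ with $\PP_{c}(v\leq\Lambda\leq v+2q)\geq0.99$. If $v>2q$, the last display would give $\PP_{c}(\Lambda>v+2q)\geq0.98$, which is impossible. Hence
\begin{equation}\label{eqLam}
\PP_{c}(\Lambda>4q)\leq0.01.
\end{equation}
Write $\xi=K_{1}+K_{2}+K_{3}$ for the times spent in $(c,d]$, $(a,c]$ and $(-\infty,a]$. Then $\chi\leq K_{1}\leq\xi$ and $K_{2}+K_{3}\leq\Lambda$. By Eq.~(\ref{eqLam}),
\begin{equation}\label{eqchi}
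\PP_{c}(m-5q\leq\chi\leq K_{1}\leq m+q)\geq0.98.
\end{equation}
The law of $K_{1}$ is log-concave by (F3), so (F4) gives $\PP_{c}(K_{1}>m+5nq)\leq e^{-n}$.

Starting from $c$, each $y\in[a,c]$ is reached before $d$ with probability at least $1/2$. Thus $\PP_{y}(K_{2}>4q)\leq2\PP_{c}(K_{2}>4q)\leq0.02$. The strong Markov property then gives $\PP_{c}(K_{2}>4nq)\leq0.02^{n}$.

Let $\nu$ be the least integer $n\geq1$ such that $K_{1}\leq m+5nq$, $K_{2}\leq4nq$ and $\lambda\leq n$. It is $\GG(c,d)$-measurable and has the stated tail.

Given $\GG(c,d)$, the variable $K_{3}$ has the law of $\tau(\lambda)$ for an independent subordinator $\tau$. By Eqs.~(\ref{eqchi}) and (\ref{eqlam}), for $t\geq0$,
\[
\PP_{c}(D>t)\geq0.98\,\PP_{c}(\Lambda>t+5q)\geq\frac{0.98}{2e}\,\PP(\tau(1)>t+5q).
\]
Let $t\geq q$. On $\{\nu=n\}$, the event $\xi>m+15nt$ forces $K_{3}>6nt\geq n(t+5q)$. Since $\lambda\leq n$ there, we obtain
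\[
\PP_{c}\big(\xi>m+15nt\mid\GG(c,d)\big)\leq n\PP(\tau(1)>t+5q)\leq6n\PP_{c}(D>t).
\]
For $t<q$ we have $100\,\PP_{c}(D>t)\geq1$. Taking $t=(s-m)/(15n)$ completes the proof. \hfill$\square$

\medskip
Together these two lemmas control the inspection paradox.

\begin{lem}\label{lemKey}
Let $[c_{k},d_{k}]$ be countably many windows with disjoint interiors. Let $E_{k}\in\GG(c_{k},d_{k})$ satisfy $\PP(E_{k})\leq\varepsilon$, where $0<\varepsilon\leq1$. Then, for every $T$,
\[
\sum_{k}\PP\big(E_{k}\cap\{H_{c_{k}}\leq T<H_{d_{k}}\}\big)\leq C\varepsilon\log^{3}(e/\varepsilon).
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemKey}}. It is enough to treat finitely many windows. After filling the gaps with windows that carry the empty event, we may assume that $c_{1}=0$ and $c_{k+1}=d_{k}$. The crossing times $\xi_{k}=H_{d_{k}}-H_{c_{k}}$ then satisfy the hypotheses of Lemma \ref{lemNear}, and $S_{k}=H_{c_{k}}$.

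Let $Q_{k,r}$ be the function of Lemma \ref{lemWin} for the $k$th window. It increases with $r$. Put $n_{0}=\lceil\log(e/\varepsilon)\rceil$. Splitting according to the value of $\nu$ gives
\[
\PP(E_{k}\cap\{\xi_{k}>s\})\leq100\,\varepsilon n_{0}Q_{k,15n_{0}}(s)+C\sum_{n>n_{0}}ne^{-n}Q_{k,15n}(s).
\]
The pair $(E_{k},\xi_{k})$ is independent of $S_{k}$. We may therefore put $s=T-S_{k}$ and integrate over $\{S_{k}\leq T\}$. By Lemma \ref{lemNear},
\[
\sum_{k}\EE\big[Q_{k,r}(T-S_{k})I_{\{S_{k}\leq T\}}\big]\leq17r^{2}.
\]
The sum in the statement is thus at most $C\varepsilon n_{0}^{3}+C\sum_{n>n_{0}}n^{3}e^{-n}\leq C\varepsilon n_{0}^{3}$. \hfill$\square$

\medskip
The last lemma is used to combine the two sides of the initial point without losing in the exponent.

\begin{lem}\label{lemMax}
Let $\bar{Y}$ be the maximum of $Y$ up to its last zero in $[0,T]$. There is a number $y_{*}>0$ such that $\PP\big(\bar{Y}\notin[y_{*}/(4n),ny_{*}]\big)\leq4/n$ for all integers $n\geq1$.
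\end{lem}
\noindent\textbf{Proof of Lemma \ref{lemMax}}. The variable $\bar{Y}$ is positive. It has no atoms, because almost surely no excursion has a prescribed height. Choose $y_{*}$ with $\PP(\bar{Y}\geq y_{*})=1/2$. For $y>0$, cut the path into independent and identically distributed $y$-cycles, each running from $0$ to $y$ and back to $0$. A cycle lasts at most $T$ with probability $\PP(\bar{Y}\geq y)$. It reaches $y'\geq y$ with probability $y/y'$.

The $i$th $y_{*}$-cycle starts by time $T$ with probability at most $2^{1-i}$. Independently of this, it reaches $ny_{*}$ with probability $1/n$. Hence $\PP(\bar{Y}\geq ny_{*})\leq2/n$.

Now let $y=y_{*}/(4n)$. If $\bar{Y}\geq y_{*}$, then either one of the first $n$ of the $y$-cycles reaches $y_{*}$, or each of them lasts at most $T$. So $1/2\leq1/4+\PP(\bar{Y}\geq y)^{n}$, which gives $\PP(\bar{Y}<y)\leq1-4^{-1/n}\leq2/n$. \hfill$\square$

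\medskip
\noindent\textbf{Proof of Theorems \ref{thmMain} and \ref{thmGen}}. Replacing an infinite barrier by a distant finite one changes the path on $[0,T]$ with arbitrarily small probability. So we may assume that both barriers are finite. If $h=0$ almost everywhere, both integrals vanish. Otherwise Lemma \ref{lemRed} lets us take $M=\int g(Y)\dd Y$ and $A=\langle M\rangle$. Write $M=M^{+}+M^{-}$ and $A=A^{+}+A^{-}$ for the contributions of $\{Y>0\}$ and $\{Y<0\}$.

By enlarging $\kappa$, we may assume that $z$ exceeds a large absolute constant. Put $J=\lceil z^{2}\rceil$. Call a number \emph{small} if it is at most $z^{C}e^{-z^{2}/2}$, and an event small if its probability is. In particular, $2^{-J}$ is small. We must show that $\{|M_{T}|>z\sqrt{A_{T}}\}$ is small.

\emph{Step 1: levels.} The function
\[
G(y)=\EE A^{+}_{H_{y}}=2\int_{0}^{y}g^{2}(v)(y-v)\dd v,\qquad y\geq0,
\]
is continuous and unbounded, and it is strictly increasing once it is positive. Define $y_{k}>0$ by $G(y_{k})=4^{k}$ for $k\in\mathbb{Z}$. Let $N$ be the index with $H_{y_{N}}\leq T<H_{y_{N+1}}$. If there is none, put $N=-\infty$; in that case $M_{T}^{+}=A_{T}^{+}=0$.

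For $j\geq1$, let $\GG_{k,j}=\GG(y_{k-j},y_{k+1})$. The windows $[y_{k-j},y_{k+1}]$ have disjoint interiors when $k$ runs through a residue class modulo $j+1$. If $E_{k}\in\GG_{k,j}$ and $\PP(E_{k})\leq\varepsilon\leq1$ for all $k$, Lemma \ref{lemKey} therefore gives
\begin{equation}\label{eqSel}
\sum_{k}\PP(E_{k}\cap\{N=k\})\leq Cj\varepsilon\log^{3}(e/\varepsilon).
\end{equation}

\emph{Step 2: localization.} With $c=y_{k-j}$, $d=y_{k+1}$ and $a=2c-d$, put
\[
M^{k,j}_{t}=\int_{0}^{t\wedge H_{d}}I_{\{s>H_{c},\,Y_{s}>a\}}\dd M_{s}^{+},\qquad A^{k,j}=\langle M^{k,j}\rangle.
\]
The total bracket $\Delta_{k,j}$ of $M^{+}_{\cdot\wedge H_{d}}-M^{k,j}$ satisfies
\[
\Delta_{k,j}\leq A^{+}_{H_{c}}+\int_{0}^{a\vee0}g^{2}(v)\ell^{v}_{H_{d}}\dd v.
\]
The first term has mean $G(c)=4^{k-j}$. The second has mean at most $2G(c)$, because $d-v\leq2(c-v)$ for $v\leq a$. By (F3),
\begin{equation}\label{eqDel}
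\EE\Delta_{k,j}\leq3\cdot4^{k-j},\qquad\PP(\Delta_{k,j}>3r4^{k-j})\leq4e^{-r/2}.
\end{equation}
In particular, $M_{T}^{k,j}\to M^{+}_{T\wedge H_{d}}$ almost surely as $j\to\infty$.

The indicator defining $M^{k,j}$ increases with $j$, so $M^{k,j+1}-M^{k,j}$ has bracket at most $\Delta_{k,j}$. Using (F1) and Eq.~(\ref{eqDel}) with $r=2^{j/4}$, we get
\[
\PP\Big(\sup_{t}|M_{t}^{k,j+1}-M_{t}^{k,j}|>2^{k+1-3j/4}\Big)\leq6\exp(-2^{j/4}/2).
\]
This event belongs to $\GG_{k,j+1}$. Apply Eq.~(\ref{eqSel}) and sum over $j\geq J$. Outside a small event, if $N$ is finite, then
\begin{equation}\label{eqRem}
|M_{T}^{+}-M_{T}^{N,J}|\leq5\cdot2^{N-3J/4}.
\end{equation}

\emph{Step 3: one side.} We have $A^{k,J}_{H_{y_{k}}}\geq A^{+}_{H_{y_{k}}}-\Delta_{k,J}$. Hence (F3), Eq.~(\ref{eqDel}) and Markov's inequality give
\[
\PP\big(A^{k,J}_{H_{y_{k}}}<2^{-J}4^{k}\big)\leq(2e+3)2^{-J},\qquad\PP\big(A_{\infty}^{k,J}>2^{J}4^{k}\big)\leq4\cdot2^{-J}.
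\]
Both events belong to $\GG_{k,J}$. With the convention $\sup\emptyset=0$, the variable
\[
U_{k}=\sup\big\{(M_{t}^{k,J})^{2}/A_{t}^{k,J}:\ 2^{-J}\leq4^{-k}A_{t}^{k,J}\leq2^{J}\big\}
\]
is also $\GG_{k,J}$-measurable. We bound it by the slicing argument of \cite{Liptser2000}. Cover the range of the bracket by $2J^{2}$ intervals whose endpoints have ratio $1+1/J$, and apply (F1) to each. This gives
\begin{equation}\label{eqU}
\PP(U_{k}>v)\leq4J^{2}\exp\Big(-\frac{v}{2(1+1/J)}\Big),\qquad v\geq0.
\end{equation}
So $\{U_{k}>z^{2}-4\}$ is small.

Apply Eq.~(\ref{eqSel}) to these three families of events, and use Eq.~(\ref{eqRem}). Put $\tilde{A}=A_{T}^{N,J}$, so that $\tilde{A}\leq A_{T}^{+}$. Outside a small event, if $N$ is finite, then
\begin{equation}\label{eqOne}
2^{-J}\leq4^{-N}\tilde{A}\leq2^{J},\quad\sqrt{U_{N}}\leq z-\frac{2}{z},\quad|M_{T}^{+}|\leq\Big(\sqrt{U_{N}}+\frac1z\Big)\sqrt{\tilde{A}}.
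\end{equation}
Here we used $5\cdot2^{-J/4}\leq1/z$.

\emph{Step 4: two sides.} The same argument applies to $-Y$. Mark the objects of the two sides by superscripts $\pm$, and discard both small exceptional events. If $N^{+}=N^{-}=-\infty$, then $M_{T}=0$. Suppose that $N^{+}$ is finite and $N^{-}\leq N^{+}-2J$. Then either $M_{T}^{-}=0$ or $\tilde{A}^{-}\leq4^{-J}\tilde{A}^{+}$, and Eq.~(\ref{eqOne}) gives
\[
|M_{T}|\leq(z-1/z)(1+2^{-J})\sqrt{A_{T}}\leq z\sqrt{A_{T}}.
\]
The same holds with the signs exchanged. In the remaining case, the Cauchy--Schwarz inequality gives
\[
|M_{T}|\leq\Big(\sqrt{U^{+}_{N^{+}}+U^{-}_{N^{-}}}+\frac{\sqrt{2}}{z}\Big)\sqrt{A_{T}}.
\]
It is therefore enough to show that
\[
F=\big\{N^{\pm}\text{ are finite},\ |N^{+}-N^{-}|<2J,\ U^{+}_{N^{+}}+U^{-}_{N^{-}}>z^{2}-4\big\}
\]
is small. By symmetry, we need only treat $F\cap\{Y_{T}\leq0\}$.

Let $\mathcal{E}^{+}$ and $\mathcal{E}^{-}$ be generated by the point processes of positive and negative excursions from $0$. They are independent, and $U_{k}^{\pm}$ is $\mathcal{E}^{\pm}$-measurable. By Eq.~(\ref{eqU}), each $U_{k}^{\pm}$ is stochastically dominated by $2(1+1/J)(\log(4J^{2})+\mathbf{e})$, where $\mathbf{e}$ is standard exponential. A sum of two independent copies of $\mathbf{e}$ has tail $(1+t)e^{-t}$. Hence all the events
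\[
F_{k}=\Big\{U_{k}^{+}+\max_{|i-k|<2J}U_{i}^{-}>z^{2}-4\Big\}
\]
have probability at most $\varepsilon=z^{C}e^{-z^{2}/2}\leq1$.

Let $[c,d]=[y^{+}_{k-J},y^{+}_{k+1}]$, and let $O_{k}$ be the event that $Y$ visits $0$ between $H_{c}$ and $H_{d}$. We claim that
\begin{equation}\label{eqRet}
\PP(F_{k}\cap O_{k})\leq6\varepsilon\log(e/\varepsilon)\min\{1,\log(d/c)\}.
\end{equation}
This is clear if $d\geq3c/2$. Otherwise the floor satisfies $a\geq c/2>0$. Then $\GG^{+}_{k,J}\subset\mathcal{E}^{+}$ and $O_{k}\in\mathcal{E}^{+}$, so (F2) gives
\[
\PP(O_{k}\mid\GG^{+}_{k,J}\vee\mathcal{E}^{-})\leq\lambda\frac{d-a}{a}\leq4\lambda\Big(\frac{d}{c}-1\Big)\leq6\lambda\log\frac{d}{c}.
\]
The event $F_{k}$ belongs to the conditioning $\sigma$-field. By Eq.~(\ref{eqlam}),
\[
\EE[\lambda I_{F_{k}}]\leq\varepsilon\log(1/\varepsilon)+\EE(\lambda-\log(1/\varepsilon))_{+}\leq\varepsilon\log(e/\varepsilon).
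\]
This proves Eq.~(\ref{eqRet}).

On $F\cap\{Y_{T}\leq0,\,N^{+}=k\}$, the event $F_{k}\cap O_{k}$ occurs and $\bar{Y}\in[y^{+}_{k},y^{+}_{k+1})$. By Lemma \ref{lemMax}, outside a small event $\bar{Y}$ lies in $\mathcal{I}=[2^{-J-2}y_{*},2^{J}y_{*}]$. So we need to sum Eq.~(\ref{eqRet}) only over those $k$ for which $[y^{+}_{k},y^{+}_{k+1})$ meets $\mathcal{I}$. All but at most $J+2$ of the corresponding windows lie inside $\mathcal{I}$, and their interiors cover each point at most $J+1$ times. The sum is thus at most
\[
6\varepsilon\log(e/\varepsilon)\big(J+2+(J+1)\log4^{J+1}\big),
\]
which is small. This proves Theorem \ref{thmGen}, and Theorem \ref{thmMain} follows from Eq.~(\ref{eqZ}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thmLow}}. With probability tending to one, no barrier is reached and $X=T+W$ on $[0,T]$. Let $w=\min_{[0,T]}W$. On this event, It\^o's formula gives
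\[
Z_{T}=\frac{e^{w}-e^{w-W_{T}}+\frac12\int_{0}^{T}e^{-(W_{t}-w)}\dd t}{\big(\int_{0}^{T}e^{-2(W_{t}-w)}\dd t\big)^{1/2}}.
\]
The first two terms of the numerator tend to zero in probability. Given the time of the minimum, the two parts of the path seen from it are independent Brownian meanders \cite{Denisov1984}. Their lengths tend to infinity in probability.

A meander of length $t$ has density $\sqrt{\pi t/2}/\rho_{t}$ with respect to a three-dimensional Bessel process $\rho$ started at $0$ \cite{Imhof1984}. These densities are bounded in $L^{2}$, and their conditional expectations given any fixed initial segment of $\rho$ tend to one. So they converge weakly to one in $L^{2}$. It follows that $Z_{T}$ converges in distribution to
\[
V=\frac{\Gamma_{1}}{2\sqrt{\Gamma_{2}}},\qquad\Gamma_{j}=\int_{0}^{\infty}\big(e^{-j\rho_{s}}+e^{-j\rho'_{s}}\big)\dd s,
\]
where $\rho'$ is an independent copy of $\rho$.

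For $t\geq0$, put $\beta=(1+t)/2$ and $\psi_{t}(r)=e^{-r}{}_{1}F_{1}(\beta;1;2r)$. Then $\psi_{t}(0)=1$ and $r^{2}\psi_{t}''+r\psi_{t}'=(tr+r^{2})\psi_{t}$. By Williams' theorem \cite{Revuz1999}, $\rho$ reversed from its last visit to $y$ is a Brownian motion run from $y$ to $0$. Apply the Feynman--Kac formula to the bounded function $y\mapsto\psi_{t}(re^{-y})$ on $[0,\infty)$, and let $y\to\infty$. We obtain
\begin{equation}\label{eqLap}
\EE\exp\big(-\tfrac12tr\Gamma_{1}-\tfrac12r^{2}\Gamma_{2}\big)=\psi_{t}(r)^{-2}.
\end{equation}
Let $\mathrm{U}$ be Kummer's second function, $\Psi$ the digamma function and $\gamma$ Euler's constant. The Wronskian of Kummer's equation and the expansion of $\mathrm{U}$ at zero \cite[Section 13.2]{NIST2010} give
\[
\int_{\delta}^{\infty}\frac{\dd r}{r\psi_{t}(r)^{2}}=\frac{\Gamma(\beta)\mathrm{U}(\beta,1,2\delta)}{{}_{1}F_{1}(\beta;1;2\delta)}=-\log(2\delta)-\Psi(\beta)-2\gamma+o(1),\qquad\delta\to0.
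\]
Subtract Eq.~(\ref{eqLap}) from its value at $t=0$, integrate against $\dd r/r$, and substitute $v=r\sqrt{\Gamma_{2}}$. This yields
\[
\EE\int_{0}^{\infty}(1-e^{-tvV})e^{-v^{2}/2}\frac{\dd v}{v}=\Psi\Big(\frac{1+t}{2}\Big)-\Psi\Big(\frac12\Big)=2\sum_{k\text{ odd}}\Big(\frac1k-\frac{1}{k+t}\Big).
\]
Differentiate $p\geq1$ times and let $t\downarrow0$. Since
\[
\int_{0}^{\infty}v^{p-1}e^{-v^{2}/2}\dd v\int_{0}^{\infty}z^{p}\varphi(z)\dd z=\frac{(p-1)!}{2},
\]
we find
\[
\int_{0}^{\infty}z^{p-1}\PP(V>z)\dd z=\frac{\EE V^{p}}{p}=\int_{0}^{\infty}z^{p-1}\,4z\sum_{k\text{ odd}}\varphi(kz)\dd z.
\]
The two sides of the asserted formula are thus densities of finite measures with the same moments. The second measure has a Gaussian tail, so the measures coincide. Right continuity gives equality at every $z>0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{corCrit}}. Let $\bar{p}(z)$ be the supremum of $\PP(|Z_{T}|>z)$ over all models. It is nonincreasing and right continuous. By Theorems \ref{thmMain} and \ref{thmLow},
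\[
4z\varphi(z)\leq\bar{p}(z)\leq(2+z)^{\kappa}e^{-z^{2}/2}.
\]
So $z_{\alpha}^{*}$ exists and is finite. As $\alpha\to0$, we have $\alpha=(2+o(1))\varphi(z_{\alpha})/z_{\alpha}$. For fixed $t$ and $z=z_{\alpha}+t\log(z_{\alpha})/z_{\alpha}$, the lower bound is therefore of order $\alpha z_{\alpha}^{2-t}$, and the upper bound is of order $\alpha z_{\alpha}^{\kappa+1-t}$. For small $\alpha$, this gives $\bar{p}(z)>\alpha$ if $t<2$, and $\bar{p}(z)<\alpha$ if $t>\kappa+1$. \hfill$\square$

\section{Numerical Results}\label{sec5}
Table \ref{table1} is computed from the series in Theorem \ref{thmLow}, without simulation. The third column is the limiting coverage $\PP(V\leq z_{\alpha})$ of the usual normal interval in that model. The last column solves $\PP(V>z)=\alpha$, so it is a lower bound for $z_{\alpha}^{*}$. An interval with $95\%$ coverage in every model needs more than three standard errors.

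\begin{table}[ht]
\centering
\caption{Coverage of the normal interval and lower bounds for the universal critical value.}\label{table1}
\begin{tabular}{cccc}
\hline
$1-\alpha$ & $z_{\alpha}$ & Limiting coverage & Lower bound for $z^{*}_{\alpha}$\\
\hline
0.90 & 1.645 & 0.32 & 2.75\\
0.95 & 1.960 & 0.54 & 3.02\\
0.99 & 2.576 & 0.85 & 3.56\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec6}
At a fixed horizon, the studentized drift MLE of a scalar diffusion has a Gaussian tail up to a universal polynomial factor, whether there are two barriers, one or none. A single critical value is therefore valid for all these models, and its excess over the normal value is of order $\log(z_{\alpha})/z_{\alpha}$ as $\alpha\to0$.

We have not computed $\kappa$, so the upper bound does not yet supply a numerical critical value. It remains open whether the worst tail has the exact order $ze^{-z^{2}/2}$ of Theorem \ref{thmLow}, and whether a similar bound holds for a vector of drift parameters.

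\end{document}
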